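# “Go With the Winners” Algorithms With Mating

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Aldous and Vazirani [1] modeled a randomized heuristic as a particle walking down a tree. They proved that a population of particles, in which those that get stuck are replaced by copies of the others, finds a deepest leaf in time polynomial in the depth $d$ and an imbalance parameter $\kappa$. As they observed, such a scheme is a genetic algorithm with selection but without mating. In this paper we ask whether their theorem survives when mating is put back. Each new vertex is now produced at random from *two* vertices at the previous depth, by an arbitrary rule which may also fail to produce anything.

Imbalance still has a natural meaning. Add a small amount of one vertex to an infinite population, and measure the first-order effect on later generations. The mean square of this effect is the counterpart of $\kappa$. We show that the theorem of [1] then fails, for two separate reasons.

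- The size of the state space matters. Even when every vertex has bounded effect, and vertices have $n$-bit names, every algorithm may need $\Omega(n/\log n)$ steps to reach depth $O(\log n)$.
- A mean square is too weak. Even when it is bounded and $n=O(d)$, every algorithm which observes only success and failure, as those of [1] do, may need $2^{d^{\Omega(1)}}$ steps.

Our main result is that these are the only obstacles. Let $K$ be the *largest* effect of a vertex, and suppose that in each generation of the infinite population at least a fraction $\beta$ of matings succeed. Then the obvious algorithm reaches depth $d$ with 99% probability using $n\times poly(K,d,1/\beta)$ particles. Its output has approximately the distribution of the infinite population. By the first lower bound, the linear dependence on $n$ is best possible up to logarithmic factors.

Infinite populations with mating are the quadratic dynamical systems of [14], which in general are PSPACE-complete to simulate [4]. Convergence of finite populations to infinite ones on a fixed state space is classical [12]. On exponentially large spaces, the closest result we know is that of Rabani, Rabinovich and Sinclair [13], who showed that polynomial populations suffice for crossover without selection. For selection without mating, sequential Monte Carlo has bounds under both worst-case and mean-square hypotheses [7, 9].

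Deducing the accuracy of a particle system from the stability of its limit is a standard idea in kinetic theory [8, 11]; see [6, 16] for recent work in transport distances. Such arguments use stability at every distribution the particles might reach, or a metric in which the particles are close to their limit. We have neither. Our hypothesis concerns one derivative along one trajectory, and a polynomial population is typically at almost maximal variation distance from that trajectory.

## 2 Finding deep vertices by mating

A *mating system* consists of sets $V_0,\ldots,V_d$, each of size at most $2^n$ with $n\ge1$, where $V_0$ contains only the root. We have access to a procedure which, given a mother $u$ and a father $v$ in $V_i$, returns $w\in V_{i+1}$ with probability $p(w|u,v)$. It succeeds with probability $g(u,v)=\sum_w p(w|u,v)$ and otherwise fails. Different calls use independent randomness, and a *step* is one call.

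An algorithm starts with the root. It may keep everything it has produced, and may mate any two vertices at the same depth, not necessarily distinct. Its objective is to produce a vertex at depth $d$. We call it *blind* if it learns only which matings succeeded.

For a distribution $\mu$ on $V_i$ write

$$\theta(\mu)=\sum_{u,v}\mu(u)\mu(v)g(u,v),\qquad \Phi(\mu)=\frac1{\theta(\mu)}\sum_{u,v}\mu(u)\mu(v)\,p(\cdot|u,v).$$

The *infinite population* is the sequence $\pi_{i+1}=\Phi(\pi_i)$ started at the root. Write $\theta_i=\theta(\pi_i)$, and assume that

$$\beta\equiv\min_{0\le i<d}\theta_i>0.$$

One can sample from $\pi_d$ exactly.

**Algorithm 0.** To obtain a vertex at depth $i+1$, obtain two at depth $i$ by independent recursive calls and mate them. Repeat until the mating succeeds.

This takes at least $2^{d-1}$ steps even if no mating ever fails. The natural remedy is to reuse the winners.

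**Algorithm 1.** *“Go with the winners” with mating.* Start at stage 0 with a particle at the root.

> At stage $i<d$, stop if there are no particles at depth $i$. Otherwise perform $B$ matings, choosing all the mothers and fathers independently and uniformly from the particles at depth $i$. The offspring of the successful matings are the particles at depth $i+1$.

If depth $d$ is reached, output a random particle there. This algorithm is blind and takes at most $Bd$ steps.

We now define the imbalance. For a signed measure $\sigma$ write $\|\sigma\|=\sum_v|\sigma(v)|$ and $\sigma(f)=\sum_v\sigma(v)f(v)$. For $i\le j$ and $v\in V_i$, the *response* at depth $j$ to $v$ is the signed measure

$$R_{i,j}(v)=\frac{d}{dt}\,\Phi^{j-i}\big((1-t)\pi_i+t\delta_v\big)\Big|_{t=0}.$$

Define

$$\bar\kappa=\max_{i\le j}\sum_{v\in V_i}\pi_i(v)\|R_{i,j}(v)\|^2,\qquad K=\max\Big(1,\ \max_{i\le j}\max_{v\in V_i}\|R_{i,j}(v)\|\Big).$$

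To compare with [1], take a tree of depth $d+1$. Let $V_i$ be its non-leaves at depth $i$, let the procedure ignore the father, and count a step onto a leaf as a failure. Let $h(v)$ be the chance of reaching $V_j$ from $v\in V_i$, divided by the $\pi_i$-average of that chance. Then

$$R_{i,j}(v)=h(v)\big(\pi_j(\cdot|v)-\pi_j\big).$$

In the notation of [1] we have $\pi_i(h^2)=\theta_{i-1}\kappa_{i,j+1}$, where $\theta_{-1}=1$. So $\bar\kappa\le4\kappa$, and taking $j=i$ gives $1/\beta\le\kappa$. Conversely, $h(v)-1$ is the derivative of the logarithm of the product of the success rates from depth $i$ to depth $j$. Hence $|h(v)-1|\le\beta^{-1}\sum_{i\le k<j}\|R_{i,k}(v)\|$, and

$$\kappa\le\beta^{-1}\big(1+d\sqrt{\bar\kappa}/\beta\big)^2.$$

Thus the theorem of [1] says that on trees a blind algorithm succeeds in $poly(\bar\kappa,d,1/\beta)$ steps, whatever the value of $n$.

Here is the version with mating. A *test* is a function with values in $[-1,1]$. Write $\eta_i$ for the empirical distribution of the particles at depth $i$, and put

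$$\gamma=\frac{\beta}{32Kd}.$$

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every mating system. Let $0<\varepsilon\le\gamma$ and $0<\alpha<1$, and run Algorithm 1 with*

$$B\ \ge\ \frac{CK^2d}{\beta\varepsilon^2}\left(\frac{nd}{\gamma^2}\log\frac1\varepsilon+\log\frac1\alpha\right).$$

*Then for each fixed test $f$ on $V_d$, with probability at least $1-\alpha$ the algorithm reaches depth $d$ and $|\eta_d(f)-\pi_d(f)|\le\varepsilon$.*

It follows that the law of the output is within variation distance $\varepsilon+\alpha$ of $\pi_d$. Taking $\varepsilon=\gamma$, we reach depth $d$ with 99% probability using

$$B=O\big(nK^6d^6\beta^{-5}\log(2Kd/\beta)\big). \tag{1}$$

This differs from the result for trees in containing $n$, and in containing $K$ rather than $\bar\kappa$. Neither difference can be removed.

**Theorem 2** *For each $n=2^r$ with $r\ge2$ there is a mating system with $d=2r+2$, $K\le4$ and $\beta\ge1/2$, on which no algorithm, blind or not, can reach depth $d$ in $n/(4\log_2n)$ steps or fewer.*

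On these systems (1) gives an upper bound of $n(\log n)^{O(1)}$ steps, so the two bounds agree up to logarithmic factors. Note also that the lower bound is exponential in $d$.

**Theorem 3** *For each $d\ge 2$ there is a mating system with $n=2d+3$, $\bar\kappa\le8$ and $\beta\ge1/2$, on which any blind algorithm taking at most $2^{\lfloor d^{1/20}\rfloor}$ steps reaches depth $d$ with probability $o(1)$ as $d\to\infty$.*

Both lower bounds exploit inbreeding. In the first, a small family does not contain enough randomness to fill a long name. In the second, relatives produce an offspring which the infinite population almost never sees.

## 3 Genetic algorithms

Three examples show how $K$ can be estimated.

*Crossover.* Suppose the vertices beyond the root are $n$-bit strings and no mating fails. The child takes a random set of positions, chosen independently of the parents, from its mother and the rest from its father. For $i\ge1$, the measure $\Phi^{j-i}(\mu)$ is a mixture of products of at most $n$ marginals of $\mu$, with weights not depending on $\mu$. So $K\le2n$, and we recover the polynomial population size of [13], though with a worse polynomial.

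*Crossover with selection.* Take $m=2^r$ copies of a tree with parameters $K_0$ and $\beta$, and let a vertex be an $m$-tuple. Suppose we advance the coordinates in turn, failing when any of them reaches a leaf. This gives another tree, in which the quantities $\pi_i(h^2)$ multiply, so its $\kappa$ is in general exponential in $m$.

Now precede each advance by $r$ crossover stages. At the $k$th, coordinate $c$ comes from the mother or the father according to the $k$th binary digit of $c$. Together these stages replace any distribution by the product of its marginals. Call the $r+1$ stages a round. On signed measures of total mass zero, the derivative of a sequence of whole rounds has norm at most $mK_0$, and that of part of a round has norm at most $2^r\cdot2/\beta$. Hence

$$K\le 2\,(2m/\beta)^2\,mK_0=8m^3K_0/\beta^2 .$$

So mating can reduce an exponential imbalance to a polynomial one.

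*Dimerization.* Let $V_i$ be the self-avoiding walks of length $2^{i-1}$ from the origin of the square lattice. Mating at the root gives a uniform random step. Otherwise mating joins two walks end to end, and fails if the result intersects itself. Each $\pi_i$ is uniform, and Algorithm 0 is the dimerization method [2].

Write $c_a$ for the number of walks of length $a$, put $N=2^{d-1}$, and let $\lambda=\max_{a+b\le N}c_ac_b/c_{a+b}$. Then $\beta\ge1/\lambda$. A walk in $V_j$ consists of at most $N$ pieces from $V_i$, and differentiating gives

$$R_{i,j}(v)=\sum_\ell\frac{\pi_j(\text{piece }\ell=v)}{\pi_i(v)}\,\big(\pi_j(\cdot\,|\,\text{piece }\ell=v)-\pi_j\big).$$

Each ratio is at most $\lambda^2$, so $K\le2N\lambda^2$. Thus Algorithm 1 produces an almost uniform walk in $poly(N,\lambda)$ steps and only $1+\log_2N$ stages. Randall and Sinclair [15] obtain a polynomial bound of this kind with a Markov chain. It is conjectured that $\lambda$ is polynomial in $N$.

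## 4 Proof of Theorem 1

For a signed measure $\sigma$ and a function $G$ of two vertices, write $\sigma^2(G)=\sum_{u,v}\sigma(u)\sigma(v)G(u,v)$. We shall need such quadratic terms in the error $\sigma$ to be much smaller than the linear terms, although $\|\sigma\|$ may be close to 2. The following lemma, proved below, provides this. Put

$$s=\Big\lceil\frac2{\gamma^2}\ln\frac4{\gamma\varepsilon}\Big\rceil.$$

**Lemma 4** *Let $\pi$ be a distribution on a set $V$ of size at most $2^n$, and let $G:V\times V\to[-1,1]$. There is a family $\mathcal T(G)$ of at most $2^{ns+1}$ tests with the following property. If $\eta$ is any distribution on $V$, and $\sigma=\eta-\pi$ satisfies $|\sigma(f)|\le\varepsilon$ for all $f\in\mathcal T(G)$, then*

$$|\sigma^2(G)|\le4\gamma\varepsilon.$$

We first derive an identity for the error. For $u,v\in V_i$ define

$$S_i(u,v)=\big(p(\cdot|u,v)-g(u,v)\pi_{i+1}\big)/\theta_i,$$

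which is a signed measure of mass zero. Extend $S_i$ bilinearly to pairs of signed measures, and put $D_i\sigma=S_i(\sigma,\pi_i)+S_i(\pi_i,\sigma)$. Since $S_i(\pi_i,\pi_i)=0$, any distribution $\mu=\pi_i+\sigma$ with $\theta(\mu)>0$ satisfies

$$\Phi(\mu)-\pi_{i+1}=\frac{\theta_i}{\theta(\mu)}\big(D_i\sigma+S_i(\sigma,\sigma)\big). \tag{2}$$

So $D_i$ is the derivative of $\Phi$ at $\pi_i$, and

$$R_{i,j}(v)=D_{j-1}\cdots D_i(\delta_v-\pi_i). \tag{3}$$

Given a test $f$ on $V_j$, define $f_i(v)=R_{i,j}(v)(f)$ for $i\le j$ and $v\in V_i$. Then $|f_i|\le K$ and $\pi_i(f_i)=0$. By (3), for measures $\sigma$ of mass zero,

$$\sigma(f_j)=\sigma(f),\qquad (D_i\sigma)(f_{i+1})=\sigma(f_i). \tag{4}$$

Also $S_i(\sigma,\sigma)(f_{i+1})=(K/\beta)\,\sigma^2(G_{f,i})$, where

$$G_{f,i}(u,v)=\frac{\beta}{K\theta_i}\sum_wp(w|u,v)f_{i+1}(w)\ \in[-1,1].$$

For as long as the algorithm has particles, write

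$$\sigma_i=\eta_i-\pi_i,\qquad\xi_{i+1}=\eta_{i+1}-\Phi(\eta_i),\qquad\omega_i=\prod_{k<i}\frac{\theta(\eta_k)}{\theta_k}.$$

Then (2) gives

$$\omega_{i+1}\sigma_{i+1}=\omega_i\big(D_i\sigma_i+S_i(\sigma_i,\sigma_i)\big)+\omega_{i+1}\xi_{i+1}.$$

Apply both sides to $f_{i+1}$ and sum over $i<j$. Using (4) and $\sigma_0=0$,

$$\omega_j\sigma_j(f)=\sum_{i<j}\omega_{i+1}\xi_{i+1}(f_{i+1})+\frac K\beta\sum_{i<j}\omega_i\,\sigma_i^2(G_{f,i}). \tag{5}$$

Next we list in advance all the tests that will be needed. Let $\mathcal F_d$ consist of the test in the theorem. For $i=d-1,\ldots,0$, let $\mathcal F_i$ consist of

- the functions $g(u,\cdot)$ and $g(\cdot,u)$, for $u\in V_i$;
- the families $\mathcal T(G_{f,i})$, formed with $\pi=\pi_i$, for all $j>i$ and $f\in\mathcal F_j$.

These families do not depend on the run of the algorithm. Each new depth multiplies the total number of tests by at most $1+2^{n+1}+2^{ns+1}\le2^{ns+3}$. So there are at most $2^{(ns+3)d}$ tests in all.

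We now bound the first sum in (5) for all of them. Call stage $i$ *regular* if depth $i$ is reached and

$$|\theta(\eta_k)/\theta_k-1|\le\frac1{2d}\quad\text{for all }k\le i.$$

Regularity and the value of $\omega_{i+1}$ are determined before the matings of stage $i$. At a regular stage, $\theta(\eta_i)\ge\beta/2$ and $\omega_0,\ldots,\omega_{i+1}\in[1/2,2]$.

Let $m_{i+1}$ be the number of successful matings at stage $i$. Given the past it is Binomial$(B,\theta(\eta_i))$, so by the Chernoff bound

$$P(\text{some regular stage } i \text{ has }m_{i+1}<\beta B/4)\le de^{-\beta B/16}. \tag{6}$$

For $f\in\mathcal F_j$, let $M(f)$ be the first sum in (5), with term $i$ replaced by zero unless stage $i$ is regular and $m_{i+1}\ge\beta B/4$. Given the past and $m_{i+1}$, the new particles are independent samples from $\Phi(\eta_i)$. A retained term is therefore a centered average of $m_{i+1}$ independent variables with values in $[-2K,2K]$. By Hoeffding's lemma its conditional moment generating function at $x$ is at most $\exp(8x^2K^2/(\beta B))$. Multiplying over the stages and optimizing $x$,

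$$P\big(|M(f)|>\varepsilon/4\big)\le2\exp\Big(-\frac{\varepsilon^2\beta B}{512K^2d}\Big). \tag{7}$$

We have $s=O(\gamma^{-2}\log(1/\varepsilon))$. So for a large enough constant $C$, the sum of (6) and of (7) over all our tests is at most $\alpha$.

Suppose that none of these bad events happens. We prove by induction on $j$ that depth $j$ is reached and

$$|\sigma_j(f)|\le\varepsilon\quad\text{for all }f\in\mathcal F_j. \tag{8}$$

This is trivial for $j=0$. Assume it for all $i<j$. Then for such $i$,

$$|\theta(\eta_i)-\theta_i|=\Big|\sum_u\eta_i(u)\,\sigma_i(g(u,\cdot))+\sum_v\pi_i(v)\,\sigma_i(g(\cdot,v))\Big|\le2\varepsilon\le\frac\beta{2d}.$$

So every stage before $j$ is regular, and hence has at least $\beta B/4$ successes. In particular depth $j$ is reached, and for $f\in\mathcal F_j$ the first sum in (5) equals $M(f)$. By the inductive hypothesis, Lemma 4 applies to each term of the second sum. Therefore

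$$\tfrac12|\sigma_j(f)|\le\frac\varepsilon4+\frac K\beta\cdot d\cdot2\cdot4\gamma\varepsilon=\frac\varepsilon2.$$

This is (8), and the case $j=d$ is Theorem 1.

**Proof of Lemma 4.** We have $\sigma^2(G)=\sigma(\phi)$, where $\phi(u)=\sigma(G(u,\cdot))$. The function $\phi$ will be small, but it depends on $\eta$ and so cannot itself be listed as a test. We use the familiar device of replacing a distribution by a short sample from it [3, 10].

For $y=(y_1,\ldots,y_s)\in V^s$ put

$$\phi_y(u)=\frac1s\sum_{\ell=1}^sG(u,y_\ell)-\pi(G(u,\cdot)),$$

and let $\bar\phi_y(u)$ be the point of $[-2\gamma,2\gamma]$ nearest to $\phi_y(u)$. Let $\mathcal T(G)$ consist of the functions $G(u,\cdot)$ for $u\in V$ and $\bar\phi_y/(2\gamma)$ for $y\in V^s$.

Suppose $\eta$ satisfies the hypothesis. The tests of the first kind give $|\phi(u)|\le\varepsilon\le\gamma$ for all $u$. Now draw $y_1,\ldots,y_s$ independently from $\eta$, so that $E\phi_y(u)=\phi(u)$. By Hoeffding's inequality, for each $u$,

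$$P\big(\bar\phi_y(u)\ne\phi_y(u)\big)\le P\big(|\phi_y(u)-\phi(u)|>\gamma\big)\le2e^{-s\gamma^2/2}\le\gamma\varepsilon/2.$$

Since $|\phi_y-\bar\phi_y|\le2$, it follows that $|\phi(u)-E\bar\phi_y(u)|\le\gamma\varepsilon$. The tests of the second kind give $|\sigma(\bar\phi_y)|\le2\gamma\varepsilon$ for every $y$. So

$$|\sigma(\phi)|\le E|\sigma(\bar\phi_y)|+\gamma\varepsilon\|\sigma\|\le4\gamma\varepsilon,$$

establishing the Lemma.

## 5 Proof of Theorem 2

The system alternates between a rule which doubles the length of a name and a rule which erases the response.

Let $V_1=\{0,1\}$, and let mating at the root return a fair bit. For $1\le k\le r$ let $V_{2k}=V_{2k+1}=\{0,1\}^{2^k}$. At depth $2k-1$ the child is the concatenation of its parents. At depth $2k$ it is their sum modulo 2. None of these matings fails, and $\pi_i$ is uniform for $i\le2r+1=d-1$.

Put $T=\lfloor n/(4r)\rfloor$. Let $E\subseteq V_{d-1}=\{0,1\}^n$ be the set of strings which some sequence of at most $T$ matings can produce with positive probability. Let $V_d$ be a single vertex, and let a mating at depth $d-1$ succeed if and only if the mother is outside $E$. By construction no algorithm reaches depth $d$ in $T$ steps. It remains to bound $\beta$ and $K$.

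In a sequence of at most $T$ matings, each one is described by its two parents, chosen from the root and the earlier offspring, and by at most one random bit. So

$$|E|\le\sum_{t=1}^{T}(2T^2)^t\le2n^{2T}\le2^{n/2+1}\le2^{n-1},$$

and $\beta\ge1/2$.

The sum of any fixed string and a uniform string is uniform, so $D_{2k}=0$ for $1\le k\le r$. Also $D_{d-1}=0$, because $V_d$ has one element, and $R_{0,j}=0$, because $V_0$ has one element. At a concatenation, $D_i\sigma=\sigma\times\pi_i+\pi_i\times\sigma$ for $\sigma$ of mass zero, and this has norm at most $2\|\sigma\|$. Every concatenation is followed by a sum, so (3) gives $K\le4$. This proves Theorem 2.

The set $E$ comes from a counting argument, but there is an explicit example with a weaker bound. Replace the bits by uniform vectors in $\mathbb F_2^m$, where $m=2^r$. A vertex at depth $d-1$ is then an $m\times m$ matrix, and we let the last mating succeed when the mother is nonsingular. Again $K\le4$, and now $\beta>1/4$. Every row of every matrix produced lies in the span of the vectors drawn at depth 1, so at least $m=\sqrt n$ steps are needed.

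## 6 Proof of Theorem 3

Let $N=4^{d+1}$. For $1\le i<d$ let $V_i$ consist of $N$ *tags* and one further vertex, called *spoiled*. Mating at the root returns a uniform tag. At depths $1,\ldots,d-2$, two different tags produce one of the two, chosen by a fair coin, and any other pair produces a spoiled child. Finally $V_d$ is a single vertex, and the last mating succeeds if and only if the mother is not spoiled.

We first check the parameters. If a population gives mass $q(\ell)$ to tag $\ell$, and total mass $Q$ to the tags, then the next generation gives $\ell$ mass

$$q(\ell)\big(Q-q(\ell)\big). \tag{9}$$

So $\pi_i$ gives all tags the same mass. Its spoiled mass $x_i$ satisfies $x_1=0$ and $x_{i+1}\le2x_i+1/N$. Hence $x_i\le2^i/N$, and $\beta\ge1/2$.

Write a perturbation of the tag masses as $\tau(\ell)+b/N$, where $\sum_\ell\tau(\ell)=0$. The spoiled mass is then perturbed by $-b$. Differentiating (9) at $\pi_i$ shows that one generation multiplies $\tau$ by $Q(1-2/N)\le1$, and multiplies $b$ by $2Q(1-1/N)\le2$. For $i\le j<d$ there are two cases.

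- If $v$ is a tag, then $\|\tau\|\le2$ and $b=x_i$, so $\|R_{i,j}(v)\|\le2+2^{j+1}/N\le5/2$.
- If $v$ is spoiled, then $\tau=0$ and $|b|\le1$, so $\pi_i(v)\|R_{i,j}(v)\|^2\le x_i4^{j-i+1}\le1$.

The responses with $i=0$ or $j=d$ vanish. Thus $\bar\kappa\le25/4+1<8$.

The lower bound rests on the fact that no small family can be planned so as to avoid inbreeding. A *pedigree of height $H$* consists of a top node, in generation 0, and its ancestors in generations $1,\ldots,H$. Each node in generation $k<H$ has a mother and a father, possibly equal, in generation $k+1$. Let each such node pick one of its two parents by an independent fair coin. The *line* of a node is the path which starts there and follows the picks. A node *clashes* if the lines of its mother and father meet.

**Lemma 5** *For all large $t$, in any pedigree of height $H=4t^2$ with at most $2^t$ nodes, some node clashes with probability at least $H^{-8}$.*

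Given the Lemma, put $t=\lfloor d^{1/20}\rfloor$, and fix the coins of a blind algorithm taking at most $2^t$ steps. Until it reaches depth $d$, it is told that all matings at depth $d-1$ fail and all others succeed. So it follows a fixed list of matings, and it succeeds only if some mother at depth $d-1$ on this list is unspoiled.

The ancestors of such a mother, back to depth 1, form a pedigree of height $d-2$. Use for the picks the coins of the mating rule, tossed whether or not they are needed. An unspoiled node has the same tag as every node on its line. So a node which clashes is spoiled, and so are all its descendants.

Now choose one ancestor in each of the generations $0,H,2H,\ldots$. This gives $\lfloor(d-2)/H\rfloor$ pedigrees of height $H$, with disjoint sets of coins. For large $d$, Lemma 5 shows that the algorithm succeeds with probability at most

$$2^t\big(1-H^{-8}\big)^{\lfloor(d-2)/H\rfloor}\le2^t\exp\Big(-\frac d{2H^9}\Big)\le2^t\exp\big(-2^{-19}t^2\big).$$

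This tends to zero, which proves Theorem 3.

**Proof of Lemma 5.** Write $\mu(y,w)$ for the chance that the line of $y$ visits $w$, and $\nu(w)$ for the chance that the line of the top node does. Summing over the nodes $y$ of any one generation nearer the top than $w$,

$$\sum_y\nu(y)\mu(y,w)=\nu(w). \tag{10}$$

We first find a long stretch over which $\nu$ does not spread out. Give $w$ the *rank* $\lfloor\log_2(1/\nu(w))\rfloor$. The top has rank 0, and the rank of a parent exceeds that of its child by at most 1. There are at most $2^t$ nodes, so with probability at least $1/2$ the top line ends at a node of rank at most $t$.

On such a line let $e_c$ be the last generation with rank at most $c$, and put $e_{-1}=-1$. For each $c$ up to the final rank, the stretch from $e_{c-1}+1$ to $e_c$ begins and ends at rank $c$ and never has smaller rank. At most $t+1$ stretches cover the whole line, so one of them has length at least $3t$. There are at most $(t+1)(H+1)^2$ choices for its rank and end generations. Hence we can fix $c\le t$ and generations $k$ and $k'\ge k+3t$ such that, with probability at least $H^{-3}$, the top line has rank $c$ at $k$ and $k'$ and rank at least $c$ in between.

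Put $W=2^c$. Call a node *light* if its rank is at least $c$, so that $\nu\le1/W$ there. Let $X$ be the set of nodes of rank $c$ in generation $k'$; then $|X|\le2W$. For $z$ in generation $k$ and $x\in X$, let $a(z,x)$ be the chance that the line of $z$ reaches $x$ through light nodes only. We have $\sum_{z,x}\nu(z)a(z,x)\ge H^{-3}$, so by the Cauchy–Schwarz inequality

$$\sum_{z,x}\nu(z)a^2(z,x)\ge\frac{H^{-6}}{2W}. \tag{11}$$

To interpret (11), choose $z$ according to $\nu$ and run two walks from it, each with its own coins. The left side is the chance that both stay light and end at the same node of $X$. The walks make identical choices throughout with probability at most $2^{-3t}\le H^{-6}/(4W)$. They first choose differently at a given node $y$ of generation $k+j$ with probability $2^{-j-1}\nu(y)$.

Let $A_y$ be the event that the lines of the two parents of $y$ meet, and are light up to and including their first common node. Until they meet, two lines behave as independent walks. So (11) gives

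$$\sum_{j=0}^{k'-k-1}2^{-j-1}\sum_{y\text{ in generation }k+j}\nu(y)P(A_y)\ge\frac{H^{-6}}{4W}.$$

Hence there is a generation for which the random variable

$$Z=W\sum_y\nu(y)\,1(A_y),$$

summed over that generation, has $EZ\ge H^{-6}/4$.

It remains to bound the second moment. Condition on $A_y$ and on the coins along the two segments of line which witness it. This fixes coins only within the set $U$ of nodes of those segments, which consists of at most $2H$ light nodes. Let $y'$ be any node in the generation of $y$. If $A_{y'}$ happens, then either its witness avoids $U$, or the line of a parent of $y'$ visits $U$. Both of these events depend only on coins outside $U$. The first has probability at most $P(A_{y'})$, and the second at most $2\sum_{w\in U}\mu(y',w)$. By (10), the conditional mean of $Z$ is at most

$$EZ+2W\sum_{w\in U}\nu(w)\le EZ+4H.$$

So $EZ^2\le EZ\,(EZ+4H)$, and

$$P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge\frac1{1+16H^7}\ge H^{-8}.$$

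If $Z>0$ then some node clashes, establishing the Lemma.

## 7 Miscellaneous remarks

### 7.1 Quadratic dynamical systems

Suppose the mating procedure runs in polynomial time, and that $d$, $K$ and $1/\beta$ are polynomial in $n$. Then Theorem 1 samples from $\pi_d$, to any inverse polynomial accuracy, in randomized polynomial time. So a family with polynomial $d$ and $1/\beta$ can be hard to simulate, as in [4], only if its first-order response is superpolynomial. No symmetry or product structure in the mating rule is needed for this conclusion.

### 7.2 The size of the state space

The parameter $K$ measures stability against a small amount of arbitrary contamination. Theorems 1 and 2 say that converting this into stability against sampling error costs, in the worst case, a factor of about the logarithm of the size of the state space. Blanc and Valiant [5] found a similar dependence when comparing adversaries who corrupt a distribution with adversaries who corrupt a sample from it. Their problem has a single round of sampling and no mating.

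### 7.3 The exponents

Only the dependence on $n$ in (1) has been shown to be nearly sharp. We do not know the correct powers of $K$, $d$ and $1/\beta$, and we have not tried to optimize the exponent $1/20$ in Theorem 3.
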